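# Limits of the Sparsest Linear Causal DAG When Latent Variables Have Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear non-Gaussian model with generic weights and parentless latent variables, the true causal DAG is the sparsest member of its observational equivalence class. Other latent-variable models can be rewritten in this canonical form, but the rewriting need not preserve genericity. We determine how far the recovery of observed parent–child relationships extends when latent variables may have parents. We assume finitely many latent variables, generic weights in the original model, and an acyclic graph among the observed variables. Our guarantees concern the exact observed distribution.

The sparsest DAG can fail badly: every DAG is the observed DAG of a model whose sparsest DAG reports the entire transitive closure. Recovery nevertheless remains possible outside triangles. Call an edge $i\to j$ shielded if there is also a path $i\to k\to j$. We give a method that reports no false edge and finds every unshielded edge, so it recovers all triangle-free observed DAGs. Conversely, each shielded edge of each DAG is unidentifiable under some latent structure. Over models with at most $t$ shielded edges and $p\ge 5\sqrt t+4$ observed variables, the minimax structural Hamming distance is exactly $t$.

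## 1 Introduction

Non-Gaussian disturbances make the DAG of a fully observed linear model identifiable (Shimizu et al., 2006). Hoyer et al. (2008) added latent variables to this model, giving LvLiNGAM. They showed that the latent variables can be made parentless without changing the observed distribution or the causal effects among observed variables. The result is called the canonical form. Salehkaleybar et al. (2020) proved that, under faithfulness, the observed ancestral relationships are identifiable. They also described the compatible canonical models, which differ by swaps of columns of the mixing matrix.

Sparsity resolves the remaining ambiguity in the graph if the canonical coefficients are generic. Yang et al. (2022) proved that the true structure is then the one with the fewest edges. Building on the cumulant method of Schkoda et al. (2024), Cai and Hara (2026) proposed a finite-sample procedure for this sparsest DAG that allows any number of latent confounders. They justify this target by noting that its denser competitors need exceptional coefficients.

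Canonicalization, however, produces exceptional coefficients. For example, all effects transmitted through one latent mediator form a matrix of rank one. The two assumptions "canonical" and "generic" are therefore restrictive in combination. The same combination underlies the effect-identification criteria of Tramontano et al. (2024), and a recent treatment of cyclic models excludes observed parents of latent variables (arXiv:2612.18781, Section 5). The distinction matters in applications. The reference graph in the protein experiment of Cai and Hara is itself non-canonical.

General latent structures have been studied with a different aim. Adams et al. (2021) give conditions for identifying the whole weighted graph, including its latent part. Dai et al. (2026) characterize when two such graphs are distributionally equivalent. Neither work, to our knowledge, bounds how much of the observed DAG is lost when the latent structure is unrestricted. The best such guarantee that we know comes from ancestral relationships, which force only the edges of the transitive reduction. These may be $O(p)$ out of $p^2/4$ edges, even in a triangle-free graph.

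In this paper, we determine the worst-case loss exactly. The answer has two parts.

First, we show that sparsity remains useful when it is applied to one variable at a time. After discarding swaps that no generic model could produce, each observed variable has a unique smallest child set. This set consists of true children, and it omits a child only when the edge is shielded.

Second, we construct acyclic models showing that no method has a better worst-case guarantee, and that the globally sparsest DAG has a much worse one.

Under the assumptions of Section 2.1, and given the exact distribution, we contribute: (1) a method that finds all unshielded edges and no false ones; (2) a matching lower bound, which makes the minimax error exactly $t$ for at most $t$ shielded edges when $p\ge5\sqrt t+4$; (3) a lower bound for each individual DAG; and (4) examples in which the sparsest DAG adds every edge compatible with the ancestral relationships, loses almost all true edges, or is far from unique.

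## 2 Preliminaries

### 2.1 LvLiNGAM and Its Canonical Form

Let $\boldsymbol X=(X_1,\dots,X_p)^\top$ be observed and let $\boldsymbol L$ be a finite vector of latent variables. Let $D$ be a loopless directed graph on all these variables, and identify $X_i$ with the vertex $i\in[p]$. The full vector $\boldsymbol V$ satisfies $\boldsymbol V=A\boldsymbol V+\boldsymbol e$, where $a_{wv}$ is the weight of $v\to w$ and is zero when that edge is absent. Throughout, a *model* satisfies three assumptions.

- **(A1)** The disturbances $e_v$ are independent, nonconstant and non-Gaussian.
- **(A2)** No directed cycle of $D$ contains an observed vertex.
- **(A3)** The edge weights are generic, meaning algebraically independent over $\mathbb Q$.

Assumption (A3) excludes a Lebesgue-null set of weights and makes every principal submatrix of $I-A$ invertible. Assumption (A2) permits feedback among latent variables. A model is *acyclic* if $D$ is a DAG, as it is in all our examples. Two models are *equivalent* if they give $\boldsymbol X$ the same distribution.

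We write $\boldsymbol X=M\boldsymbol e$. The mixing matrix $M$ has entries $m_{jv}$ and columns $m_v$, and $\langle S\rangle$ denotes the span of the columns indexed by $S$. Let $\delta_v\in\mathbb R^p$ be the $v$-th unit vector for observed $v$, and zero for latent $v$. With $\mathrm{Ch}_D(v)$ denoting the children of $v$, the columns are the unique solution of
$$
m_v=\delta_v+\sum_{w\in\mathrm{Ch}_D(v)}a_{wv}m_w. \tag{1}
$$

Paths are directed and may have length zero. A *latent path* has positive length and only latent interior vertices. The *observed DAG* $G$ has an edge $i\to j$ when $D$ has a latent path from $i$ to $j$. It is acyclic by (A2). Let $\mathrm{Des}(i)$ be the set of proper descendants of $i$ in $G$.

Eliminating $\boldsymbol L$ gives the canonical form $\boldsymbol X=B\boldsymbol X+\Lambda\boldsymbol e_L+\boldsymbol e_X$, where
$$
\Lambda=A_{XL}(I-A_{LL})^{-1},\qquad B=A_{XX}+\Lambda A_{LX}.
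$$
Hence, for observed $i$ and latent $h$,
$$
m_i-\delta_i=\sum_{j\in[p]}b_{ji}m_j,\qquad m_h=\sum_{j\in[p]}\lambda_{jh}m_j. \tag{2}
$$

We measure error by the structural Hamming distance $d(G,G')$, the number of directed edges belonging to exactly one of the two graphs.

**Definition 1.** An edge $i\to j$ of $G$ is *shielded* if $G$ contains $i\to k\to j$ for some $k$. The number of shielded edges is $\tau(G)$.

Thus $\tau(G)$ is at most the number of triangles in the skeleton of $G$, and it vanishes exactly when $G$ is triangle-free.

### 2.2 Ranks and Swaps

We use two known results.

**Proposition 2 (Kagan et al., 1973; Eriksson and Koivunen, 2004).** *Under (A1), equivalent models have the same set of nonzero columns $m_v$, up to scaling.*

This is usually stated for pairwise nonproportional columns. Proportional columns can first be merged, because a sum of independent non-Gaussian variables is non-Gaussian by Cramér's theorem.

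**Proposition 3 (Lindström, 1973; Talaska, 2012; see Dai et al., 2026, Lemma 2).** *Under (A3), the rank of the submatrix of $M$ with rows $R$ and columns $S$ is the maximum number of vertex-disjoint paths from $S$ to $R$. By Menger's theorem, it is also the minimum size of a vertex set meeting all paths from $S$ to $R$.*

In particular, $\operatorname{supp}m_v$ is the set of observed vertices reachable from $v$. Applying the proposition after deleting the edges that leave observed vertices shows that $\lambda_{jh}\ne0$ exactly when there is a latent path from $h$ to $j$. Retaining the edges that leave $i$ shows likewise that $b_{ji}\neq0$ exactly when $i\to j$ is in $G$.

The smallest column support containing $i$ is $\{i\}\cup\mathrm{Des}(i)$. The columns therefore determine the sets
$$
K_i=\{v:\operatorname{supp}m_v=\{i\}\cup\mathrm{Des}(i)\},\qquad
N_i=\{v:\operatorname{supp}m_v\subseteq\mathrm{Des}(i)\}.
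$$
The sets $K_i$ are disjoint, $i$ is the only observed vertex in $K_i$, and $\mathrm{Ch}_D(i)\subseteq N_i$. We say that the members of $K_i$ have *label* $i$. Columns with distinct labels are linearly independent, by triangularity. Each $u\in K_i$ supplies a candidate vector of total effects of $X_i$,
$$
c_u=m_u/m_{iu}-\delta_i .
$$
The true vector is $c_i=m_i-\delta_i$.

A *selection* $\sigma$ chooses $\sigma(i)\in K_i$ for every $i$. It defines a canonical DAG through the basis $(m_{\sigma(j)})_{j\in[p]}$, as follows.

- There is an edge $i\to j$ when the $j$-th coordinate of $c_{\sigma(i)}$ in this basis is nonzero.
- Each unselected nonzero column direction becomes a parentless latent variable. Its children are its nonzero coordinates in this basis.

These DAGs form the *swap class*, which is the observational equivalence class used by Cai and Hara (2026). A *sparsest DAG* is a member with the fewest edges. The selection $\sigma(i)=i$ gives the true canonical form, with observed part $G$.

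## 3 Proposed Method

The method takes the column directions of $M$ as input, so by Proposition 2 it is a function of the observed distribution. It first filters the candidates in each $K_i$ and then finds the children of each variable separately. Appendix B contains the proofs for this section.

For $u\in K_i$, define
$$
s(u)=\min\{|S|:S\subseteq N_i,\ c_u\in\langle S\rangle\},\qquad
K_i^*=\operatorname*{arg\,min}_{u\in K_i}s(u).
$$
The set $S$ may contain latent columns, including several with the same label. Seeking a smallest spanning set of columns is an idea that we take from Adams et al. (2021). The next lemma explains what it achieves without their conditions on the latent structure. Let $W_i=\langle\mathrm{Ch}_D(i)\rangle$.

**Lemma 4.** *If $u\in K_i$, $S\subseteq N_i$ and $c_u\in\langle S\rangle$, then $W_i\subseteq\langle S\rangle$. Consequently,*
$$
K_i^*=\{u\in K_i:c_u\in W_i\},\qquad\text{and in particular } i\in K_i^*.
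$$

A *cover* for $i$ is a set $Y\subseteq\bigcup_{k\in\mathrm{Des}(i)}K_k^*$ whose members have distinct labels and which satisfies $W_i\subseteq\langle Y\rangle$. By Lemma 4, the last condition can be tested by checking $c_u\in\langle Y\rangle$ for any one $u\in K_i^*$. By (2), $\mathrm{Ch}_G(i)$ is a cover.

Different covers may use different candidates for the same variable, and their label sets may be incomparable. Nevertheless, one label set is contained in all the others.

**Theorem 5.** *In every model and for every $i$, the label sets of the covers for $i$ have a least element $C_i$ under inclusion.*

Any cover of minimum size therefore has label set $C_i$. This leads to Algorithm 1.

> **Algorithm 1: Proposed Method**
>
> **Input:** the nonzero columns of $M$, up to order and scale.
>
> 1. Read $\mathrm{Des}(i)$, $K_i$ and $N_i$ from the column supports.
> 2. For every $i$, compute $K_i^*$ by trying subsets of $N_i$ in order of size.
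> 3. For every $i$, find a cover $Y_i$ of minimum size, and let $C_i$ be its label set.
>
> **Output:** the graph $\widehat G$ with edges $i\to j$ for $j\in C_i$.

If $M$ has $n$ columns and $G$ has maximum out-degree $\Delta$, both searches stop at size at most $\Delta$. The algorithm then uses $n^{\Delta+O(1)}$ arithmetic operations.

**Theorem 6.** *In every model, $\widehat G\subseteq G$. Every edge of $G$ missing from $\widehat G$ is shielded and is not an edge of $D$. In particular,*
$$
d(\widehat G,G)\le\tau(G).
$$

If no latent variable has an observed parent, then every edge of $G$ is an edge of $D$, and so $\widehat G=G$. This includes all generic canonical models. For triangle-free graphs, no such restriction is needed.

**Corollary 7.** *Suppose that $G$ is triangle-free. Then $\widehat G=G$, and $G$ is a subgraph of the observed DAG of every equivalent model. Moreover, each $y\in Y_i$ with label $k$ satisfies $c_y=c_k$. The algorithm thus also recovers the total effects of every variable that has a parent in $G$.*

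When latent feedback is allowed, the output cannot be enlarged on any input without risking a false edge.

**Theorem 8.** *For every model and every $i$, some equivalent model has $C_i$ as the child set of $i$ in its observed DAG. Hence $\widehat G$ is the intersection of the observed DAGs of all equivalent models. These models may have cycles among their latent variables.*

## 4 Lower Bounds

All models constructed in this section are acyclic, and each construction works for every generic choice of weights. The proofs are in Appendix C.

### 4.1 Arbitrary Methods

A *method* $\Phi$ assigns a possibly random directed graph on $[p]$ to each observed distribution. Estimators based on a finite sample are special cases, so the lower bounds hold at every sample size.

**Theorem 9.** *Let $t\ge0$ be an integer and let $p\ge5\sqrt t+4$. Over the models with $p$ observed variables and $\tau(G)\le t$,*
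$$
\inf_\Phi\ \sup\ \mathbb E\,d(\Phi,G)=t .
$$
*Algorithm 1 attains this value without knowing $t$. The value remains $t$ if the supremum is restricted to acyclic models with at most two latent variables.*

The obstruction is present in every graph that has a triangle. Call an edge of $G$ *unidentifiable* in an acyclic model if some equivalent acyclic model lacks it in its observed DAG.

**Theorem 10.** *Let $G$ be any DAG.*

1. *An edge of $G$ is unidentifiable in some acyclic model with observed DAG $G$ if and only if it is shielded.*
2. *Among acyclic models with observed DAG $G$, the largest number of unidentifiable edges lies between $\frac4{27}\tau(G)$ and $\tau(G)$.*

The three-variable case is related to a known difficulty: an invalid instrument acting through a latent variable can resemble a valid one (see Silva and Shimizu, 2017). Theorems 6 and 10 show that, without a triangle, no latent structure can conceal an edge.

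### 4.2 The Sparsest DAG

The next result shows that minimizing the number of canonical edges is far from optimal.

**Theorem 11.**

1. *Every DAG $G$ on $p$ vertices is the observed DAG of an acyclic model in which the observed part of every sparsest DAG is the transitive closure of $G$. The model has at most $3p$ latent variables, none with an observed parent.*
2. *For every $n\ge2$, there is an acyclic model with $2n+2$ observed variables and one latent variable such that $G$ is triangle-free, has $(n+1)^2$ edges, and loses $n^2$ of them in the unique sparsest DAG. The same holds if only observed edges are counted when minimizing.*
3. *For every $q\ge1$, there is an acyclic model with $4q$ observed and $q$ latent variables that has $2^q$ sparsest DAGs with distinct observed parts. No model with $q$ latent variables has more.*

### 4.3 Discussion

When $G$ is a directed path, part 1 gives $\binom{p-1}{2}$ false edges. Every pair left undecided by the ancestral relationships is then decided incorrectly, although $\tau(G)=0$. In part 2, even the edges common to the whole swap class form only the transitive reduction. Algorithm 1 recovers $G$ exactly in both parts.

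These examples do not contradict the results for generic canonical models. They show that the guarantee does not pass through canonicalization. Appendix D illustrates this on the running example of Cai and Hara (2026), where the denser DAG is also the canonical form of a generic model.

## 5 Conclusion

We determined the worst-case population error for learning the observed DAG of a generic linear non-Gaussian model whose latent variables may have parents. Unshielded edges can always be recovered, and any shielded edge can be concealed. The globally sparsest canonical DAG does not attain this limit, whereas the smallest covers do.

The upper bounds take the exact column directions as input. Algorithm 1 depends only on ranks of submatrices, so consistent rank estimates would give a consistent implementation, but we prove no sample-size bound. Its running time is polynomial for bounded out-degree and may be exponential otherwise. Finally, the optimality on each input in Theorem 8 allows latent feedback. If the whole graph is known to be acyclic, we claim only the worst-case optimality of Theorems 9 and 10.

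## Appendix A. Structure of the Retained Candidates

We first record how the columns depend on the weights at an observed vertex $i$. Let $\mathbb F_0$ be the field generated over $\mathbb Q$ by the weights of edges not incident to $i$. Let $(\phi_{xv})$ be the inverse of the matrix obtained from $I-A$ by deleting row and column $i$. Its entries lie in $\mathbb F_0$. Solving the equations (1) for $v\neq i$, with $m_i$ treated as given, yields
$$
m_v=r_v+\theta_vm_i,\qquad
r_v=\sum_{x\ne i}\phi_{xv}\delta_x\in\mathbb F_0^p,\qquad
\theta_v=\sum_{x\ne i}\phi_{xv}a_{ix}. \tag{3}
$$
Since $m_{ii}=1$, we have $\theta_v=m_{iv}$. It follows that
$$
m_v\in\mathbb F_0^p\quad(v\in N_i),\qquad c_u=c_i+r_u/\theta_u\quad(u\in K_i\setminus\{i\}). \tag{4}
$$
The two lemmas below use Lemma 4, whose proof in Appendix B needs only (1) and (4).

**Lemma 12.** *Let $u\in K_k^*$.*

1. *Every path from $u$ to $k$ lies in $K_k^*$.*
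2. *If $u$ is latent and has a latent path to an observed vertex $j\ne k$, then $k\to j$ is in $G$.*

*Proof.* Let $S=\{k\}\cup\mathrm{Ch}_D(k)$, so that $\langle S\rangle=\mathbb R\delta_k\oplus W_k$. By Lemma 4, a vertex $v\in K_k$ belongs to $K_k^*$ exactly when $m_v\in\langle S\rangle$.

Put $\rho=\dim\langle S\rangle$. By Proposition 3, some set $Z$ of $\rho$ vertices meets all paths from $S\cup\{u\}$ to $[p]$. There are $\rho$ disjoint paths from $S$ to $[p]$, so each vertex of $Z$ lies on one of them. Hence all of $Z$ is reachable from $k$.

Let $v\ne k$ lie on a path from $u$ to $k$. The support of $m_v$ lies between those of $m_k$ and $m_u$, so $v\in K_k$. By (A2), no vertex of the segment from $u$ to $v$ is reachable from $k$, so this segment avoids $Z$. Therefore $Z$ meets every path from $v$ to $[p]$. Proposition 3 gives $\dim\langle S\cup\{v\}\rangle\le\rho$, and thus $v\in K_k^*$. This proves part 1.

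For part 2, (2) and Lemma 4 give $W_k\subseteq\langle\mathrm{Ch}_G(k)\rangle$. Hence $m_u\in\langle\{k\}\cup\mathrm{Ch}_G(k)\rangle$. The coefficient of $m_j$ in the expansion of $m_u$ in the observed columns is $\lambda_{ju}\neq0$, so $j\in\mathrm{Ch}_G(k)$. ∎

The next operation is of the kind studied by Adams et al. (2021) and Dai et al. (2026). We prove it directly because we need to preserve (A3) and to control acyclicity.

**Lemma 13 (exchange).** *Let $u\in K_i^*\setminus\{i\}$. There is an equivalent model on the same vertices, with the same columns up to scaling, in which $u$ represents $X_i$ and the old vertex $i$ is latent. All other vertices keep their roles.*

*If $D$ is acyclic and $i$ is the only child of $u$ in $K_i$, the new model is acyclic. In that case only two child sets change: $u$ gets the children $\mathrm{Ch}_D(i)$, and the old vertex $i$ gets the children $\{u\}\cup(\mathrm{Ch}_D(u)\setminus\{i\})$.*

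*Proof.* Choose a real number $g$ transcendental over the field of all weights. Put $n_i=gm_i$ and $n_v=m_v$ for $v\ne i$. The vectors $n_v$ satisfy (1) with $\delta_i$ replaced by $g\delta_i$ and with weights
$$
\tilde a_{wi}=ga_{wi},\qquad\tilde a_{iv}=a_{iv}/g,\qquad \tilde a_{wv}=a_{wv}\ \text{ otherwise}.
$$
These weights, together with $g$, are algebraically independent. Let $\widetilde{\mathbb F}$ be generated by the $\tilde a_{wv}$ with $v\neq i$.

By (3), $n_u=r_u+\theta n_i$, where $0\ne\theta=\theta_u/g\in\widetilde{\mathbb F}$. By Lemma 4 and (4), $r_u\in W_i$. Both $r_u$ and the columns spanning $W_i$ have entries in $\mathbb F_0$, so $r_u=\sum_{w\in\mathrm{Ch}_D(i)}\rho_wn_w$ with $\rho_w\in\mathbb F_0$. Thus
$$
n_u=\theta g\,\delta_i+\sum_{w\in\mathrm{Ch}_D(i)}(\theta\tilde a_{wi}+\rho_w)\,n_w. \tag{5}
$$

Take a path $u=u_0\to\dots\to u_\ell=i$. It lies in $K_i$, so only its last vertex is observed. Form a new system as follows.

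- Use (5) as the equation for $u$.
- For $1\le h\le\ell$, solve the old equation of $u_{h-1}$ for $n_{u_h}$, and use the result as the equation for $u_h$.
- Keep all other equations.

Counting $g$ and $\theta g$, the old and new systems have equally many coefficients. The old coefficients are rational functions of the new ones. Indeed, reversing the solved equations recovers all generators of $\widetilde{\mathbb F}$, and hence $\theta$ and the $\rho_w$. Equation (5) then recovers $g$ and the $\tilde a_{wi}$. Comparing transcendence degrees shows that the new coefficients are algebraically independent.

Now divide $n_u$ by $\theta g$. This multiplies the weights entering $u$ by $\theta g$ and divides those leaving $u$ by it. We obtain a system of the form (1) whose weights satisfy (A3).

The new graph has no loops. Column supports do not increase along its edges, because all the $u_h$ have the same support. They strictly decrease along edges leaving an observed vertex. Hence (A2) holds. By uniqueness in (1), the constructed vectors are the columns of the new mixing matrix. Rescaling the disturbances inversely leaves $\boldsymbol X$ unchanged.

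Under the additional hypothesis, $\ell=1$, which gives the stated child sets. A cycle must stay among vertices with the same column support. Among edges joining such vertices, the only change is that $u\to i$ becomes $i\to u$. Since $u$ now has no child in $K_i$, no cycle is created. ∎

The sets $K_k^*$ depend only on the column directions, so exchanges can be made successively for different labels.

## Appendix B. Proofs of the Results in Section 3

**Proof of Lemma 4.** Let $\mathbb F$ be generated by the weights of edges not leaving $i$. By (1) and (4),
$$
c_u=z+\sum_{w\in\mathrm{Ch}_D(i)}a_{wi}m_w ,
$$
where $z$ and all columns indexed by $N_i$ lie in $\mathbb F^p$. Let $f$ be a linear functional with coefficients in $\mathbb F$ that vanishes on $\langle S\rangle$. Then
$$
f(z)+\sum_{w\in\mathrm{Ch}_D(i)}a_{wi}f(m_w)=0 .
$$
The $a_{wi}$ are algebraically independent over $\mathbb F$, so every $f(m_w)$ is zero. The common kernel of these functionals is $\langle S\rangle$, which proves $W_i\subseteq\langle S\rangle$.

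It follows that $s(u)\ge\dim W_i$, with equality exactly when $c_u\in W_i$. By (1), equality holds for $u=i$. ∎

**Proof of Theorem 5.** Fix $i$. Call a set $Z\subseteq\bigcup_{k\in\mathrm{Des}(i)}K_k^*$ a *gate* if its members have distinct labels and it meets every path from $\mathrm{Ch}_D(i)$ to $[p]$. We relate covers to gates and then use an uncrossing argument of the usual kind for vertex separators.

*Step 1: every gate is a cover.* A gate $Z$ meets all paths from $Z\cup\mathrm{Ch}_D(i)$ to $[p]$. By Proposition 3, these columns have rank at most $|Z|$. The columns indexed by $Z$ are independent, so $W_i\subseteq\langle Z\rangle$.

*Step 2: for every cover $Y$, some gate has the same labels and also meets all paths from $Y$ to $[p]$.* The columns indexed by $Y\cup\mathrm{Ch}_D(i)$ have rank $|Y|$. Hence a set $Z$ of size $|Y|$ meets all paths from $Y\cup\mathrm{Ch}_D(i)$ to $[p]$.

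For each $y\in Y$ with label $k$, choose a path from $y$ to $k$. By Lemma 12, it lies in $K_k^*$. These $|Y|$ paths are disjoint, and each meets $Z$. Thus $Z$ consists of exactly one member of $K_k^*$ for each label $k$ of $Y$.

*Step 3: for any gates $Y$ and $Z$, some gate uses only labels common to both.* Let $U$ consist of those $u\in Y\cup Z$ that can be reached from $\mathrm{Ch}_D(i)$ by a path containing no other vertex of $Y\cup Z$. Every path from $\mathrm{Ch}_D(i)$ to $[p]$ meets $U$, at its first vertex in $Y\cup Z$.

Let $u\in U$ have label $k$. If $u\in Y\cap Z$, then $k$ is a common label, and $u$ is the only member of $Y\cup Z$ with that label.

Otherwise, assume by symmetry that $u\in Y\setminus Z$. Then $u$ can be reached from $\mathrm{Ch}_D(i)$ while avoiding $Z$, so every path from $u$ to $k$ meets $Z$. All these paths lie in $K_k^*$. Hence $Z$ has a member $z\neq u$ with label $k$, and $z$ lies on all of them. In particular, $k$ is a common label, and shortest-path distances satisfy
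$$
\operatorname{dist}(z,k)<\operatorname{dist}(u,k).
$$
Since $z\in Z\setminus Y$, the same argument would give the reverse inequality if $z$ were in $U$. So $u$ is the only member of $U$ with label $k$, and $U$ is the required gate.

Covers exist, so gates exist by Step 2. Take a gate of minimum size. By Step 3, its label set is contained in that of every gate. Steps 1 and 2 transfer this conclusion to covers. ∎

**Proof of Theorem 6.** Since $\mathrm{Ch}_G(i)$ is a cover, $C_i\subseteq\mathrm{Ch}_G(i)$.

Let $j\in\mathrm{Ch}_G(i)\setminus C_i$, and take a gate $Z$ with label set $C_i$. Every latent path from $i$ to $j$ meets $Z$. Neither endpoint belongs to $Z$, so it does so at an interior vertex $z$. In particular, $i\to j$ is not an edge of $D$.

Let $k\in C_i$ be the label of $z$. The vertex $z$ is latent and has a latent path to $j\ne k$. Lemma 12 gives $k\to j$ in $G$. As $k\in\mathrm{Ch}_G(i)$, the edge $i\to j$ is shielded. ∎

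**Proof of Corollary 7.** Theorem 6 gives $\widehat G=G$. Equivalent models have the same output $\widehat G$, so applying Theorem 6 to each of them proves the subgraph claim.

Let $Z$ be the gate obtained from $Y_i$ in Step 2. Its label set is $\mathrm{Ch}_G(i)$. We claim that $i$ has a latent path to each $z\in Z$. Let $l$ be the label of $z$, and take a latent path from $i$ to $l$. If it met $Z$ at a vertex with label $l'\neq l$, that vertex would be interior, and Lemma 12 would give a triangle on $i,l',l$. The path therefore contains $z$, proving the claim.

Now let $y\in Y_i$ have label $k$. We may assume that $y$ is latent. Suppose that it has a latent path to an observed vertex $j\ne k$. Lemma 12 gives $k\to j$, so $j\notin\mathrm{Ch}_G(i)$ by triangle-freeness. The path meets $Z$, necessarily at a latent vertex. By the claim, $i$ then has a latent path to $j$, a contradiction. Thus $\lambda_{jy}=0$ for all $j\ne k$, and (2) gives $c_y=c_k$. ∎

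**Proof of Theorem 8.** Apply Lemma 13 to each latent member of $Y_i$. In the resulting model, the columns indexed by $Y_i$ belong to the observed variables indexed by $C_i$, and they span a space containing $c_i$. By (2), the children of $i$ in the new observed DAG lie in $C_i$. Conversely, Theorem 6 shows that $\widehat G$ is contained in the observed DAG of every equivalent model. Both assertions follow. ∎

## Appendix C. Proofs of the Results in Section 4

**Proof of Theorem 9.** The upper bound is Theorem 6. For $a,b\ge1$, let $D(a,b)$ have one latent vertex $L$, observed vertices
$$
P_1,\dots,P_a,\quad Q_1,\dots,Q_a,\quad T,\quad R_1,\dots,R_b,
$$
and edges
$$
P_h\to L,\qquad Q_h\to T,\qquad L\to T,\qquad L\to R_l,\qquad T\to R_l\qquad(h\le a,\ l\le b).
$$
Its observed DAG has the edges $P_h\to T$, $Q_h\to T$, $T\to R_l$ and $P_h\to R_l$. Exactly the last $ab$ are shielded.

The space $W_T$ is spanned by the vectors $\delta_{R_l}$, so $L\in K_T^*$. Exchanging $L$ by Lemma 13 gives an equivalent acyclic model of the same form, with the roles of the $P_h$ and $Q_h$ reversed. Its observed DAG also has $ab$ shielded edges, and the two observed DAGs are at distance $2ab$.

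Let $n=\lfloor\sqrt t\rfloor$. Take the disjoint union of $D(n,n)$ and $D(1,t-n^2)$, omitting a component if one of its parameters is zero. Since $t-n^2\le2n$, this uses at most $(3n+1)+(2n+3)\le p$ observed vertices. Add isolated vertices to reach $p$.

Exchanging in each component gives two equivalent acyclic models with $\tau(G)=\tau(G')=t$ and $d(G,G')=2t$. The output of any method has the same law in both, so
$$
\mathbb E\,d(\Phi,G)+\mathbb E\,d(\Phi,G')\ge2t .
$$
One of the two terms is at least $t$. ∎

**Proof of Theorem 10.** By Theorem 6, every unshielded edge belongs to $\widehat G$, and hence to the observed DAG of every equivalent model. This proves the necessity in part 1 and the upper bound in part 2.

For the converse, fix $S\subseteq[p]$. For each edge $i\to k$ of $G$ with $i\notin S$ and $k\in S$, put
$$
J_{ik}=(\mathrm{Ch}_G(i)\cap\mathrm{Ch}_G(k))\setminus S .
$$
Start from $G$. Whenever $J_{ik}\neq\emptyset$, add a latent vertex $L_{ik}$ with parent $i$ and children $\{k\}\cup J_{ik}$, and delete the edges from $i$ to these children. The resulting graph is acyclic and has observed DAG $G$.

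Each $k\in S$ keeps all its outgoing edges, so $W_k=\langle\mathrm{Ch}_G(k)\rangle$. Since $J_{ik}\subseteq\mathrm{Ch}_G(k)$, we have $L_{ik}\in K_k^*$. Moreover, $k$ is its only child in $K_k$.

Fix $i\notin S$ and exchange all the vertices $L_{ik}$. They have distinct labels, and each exchange changes only edges leaving vertices with its own label. Lemma 13 therefore preserves acyclicity at every step. Afterwards, all children of $i$ are observed, and they represent the variables in
$$
\mathrm{Ch}_G(i)\setminus\bigcup_kJ_{ik}.
$$
Thus an edge $i\to j$ is unidentifiable whenever $i,j\notin S$ and $G$ contains $i\to k\to j$ for some $k\in S$.

For a given shielded edge, taking $S=\{k\}$ proves part 1. For part 2, fix one middle vertex for each shielded edge, and put each vertex in $S$ independently with probability $1/3$. Each shielded edge meets the condition with probability at least $(2/3)^2(1/3)=4/27$. Some $S$ attains at least the expected number. ∎

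**Proof of Theorem 11.** *Part 1.* Put $d_i=|\mathrm{Des}(i)|$. Start from $G$. For each $i$ with $d_i\ge2$, choose a sink $y_i\in\mathrm{Des}(i)$ and add three latent vertices with
$$
\mathrm{Ch}_D(L_i)=\{i\}\cup\mathrm{Des}(i),\qquad
\mathrm{Ch}_D(L_i')=\mathrm{Ch}_D(L_i'')=\{L_i,y_i\}.
$$
The observed DAG is $G$. We have $K_i=\{i,L_i,L_i',L_i''\}$ when $d_i\ge2$, and $K_i=\{i\}$ otherwise.

Fix a selection $\sigma$ and an index $i$ with $d_i\ge2$. For a vector $x$ supported on $\mathrm{Des}(i)$, let $\|x\|_\sigma$ count its nonzero coordinates in the basis $(m_{\sigma(j)})_{j\in\mathrm{Des}(i)}$.

Let $\mathbb F$ be generated by the weights of edges not leaving $L_i,L_i',L_i''$. This basis, the vector $c_i$, and all observed columns have entries in $\mathbb F$. By (1),
$$
c_{L_i}=c_i+\sum_{j\in\mathrm{Des}(i)}\xi_jm_j,\qquad
c_{L_i'}=c_{L_i}+\varepsilon'm_{y_i},\qquad
c_{L_i''}=c_{L_i}+\varepsilon''m_{y_i},
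$$
where $\xi_j=a_{jL_i}/a_{iL_i}$, $\varepsilon'=a_{y_iL_i'}/(a_{L_iL_i'}a_{iL_i})$, and $\varepsilon''$ is defined likewise. These numbers are algebraically independent over $\mathbb F$.

For latent $v\in K_i$, each coordinate of $c_v-c_i$ in the selected basis is a linear form in these numbers over $\mathbb F$. The form is nonzero because the change of basis is invertible, so its value lies outside $\mathbb F$. Hence
$$
\|c_v-c_i\|_\sigma=\|c_v\|_\sigma=d_i .
$$
Since $K_{y_i}=\{y_i\}$, the column $m_{y_i}$ belongs to every selected basis. Thus $\|c_v-c_w\|_\sigma=1$ for distinct latent $v,w\in K_i$.

The four members of $K_i$ have distinct directions. In the DAG defined by $\sigma$, the number of edges leaving them is
$$
\|c_{\sigma(i)}\|_\sigma+\sum_{v\in K_i\setminus\{\sigma(i)\}}\bigl(1+\|c_v-c_{\sigma(i)}\|_\sigma\bigr).
$$
If $\sigma(i)=i$, this is at least $1+3(1+d_i)=3d_i+4$. If $\sigma(i)$ is latent, it equals $d_i+(1+d_i)+2+2=2d_i+5$, whatever the other choices are. The latter is strictly smaller because $d_i\ge2$. An index with $d_i\le1$ contributes $d_i$ edges under every selection.

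The sparsest selections are therefore exactly those that choose a latent vertex whenever $d_i\ge2$. In each of them, every $i$ has all of $\mathrm{Des}(i)$ as children.

*Part 2.* Take observed vertices $P_1,\dots,P_n,T,U,R_1,\dots,R_n$, one latent vertex $L$, and edges
$$
P_h\to L,\qquad L\to T\to U,\qquad L\to R_l,\qquad U\to R_l\qquad(h,l\le n). \tag{6}
$$
The skeleton of $G$ is complete bipartite, with parts $\{P_1,\dots,P_n,U\}$ and $\{T,R_1,\dots,R_n\}$. It is triangle-free and has $(n+1)^2$ edges.

The only nontrivial candidate set is $K_T=\{T,L\}$. Each $c_{P_h}$ is a multiple of $m_L$, and
$$
c_L=a_{UT}m_U+\sum_l(a_{R_lL}/a_{TL})\,m_{R_l}. \tag{7}
$$
Selecting $L$ therefore gives exactly the observed edges $P_h\to T$, $T\to U$, $T\to R_l$ and $U\to R_l$. Their number is $3n+1<(n+1)^2$. Under either selection, the latent variable has the children $T,R_1,\dots,R_n$. Selecting $L$ is thus the unique minimizer of both edge counts, and it removes all $n^2$ edges $P_h\to R_l$.

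*Part 3.* The graph $D(1,1)$ has two selections. By the proof of Theorem 9, their canonical DAGs differ by interchanging $P_1$ and $Q_1$. They have equally many edges and distinct observed parts. A disjoint union of $q$ copies gives $2^q$ sparsest DAGs. In any model with $q$ latent variables, the number of selections is $\prod_i|K_i|\le\prod_i2^{|K_i|-1}\le2^q$. ∎

## Appendix D. Illustration of the Algorithm

In the model (6), the misleading swap is rejected. Here $N_T=\{U,R_1,\dots,R_n\}$, and these columns are independent. Since $c_T=a_{UT}m_U$, we have $s(T)=1$, while (7) gives $s(L)=n+1$. Step 2 of the algorithm discards $L$. The only cover for $P_h$ is then $\{T,R_1,\dots,R_n\}$, so the edges lost by the sparsest DAG are all recovered.

In Figure 1(a) of Cai and Hara (2026), the swap cannot be rejected. That model has the eight edges
$$
X_1\to X_2\to X_3,\qquad L_1,L_2\to X_1,X_2,\qquad L_3\to X_2,X_3 .
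$$
Both members of $K_2=\{2,L_3\}$ have $s=1$, and the algorithm returns $X_1\to X_2\to X_3$. Exchange $L_3$, and call the vertex that becomes latent $H$. Lemma 13 gives an equivalent acyclic model with generic weights and the eight edges
$$
X_1,L_1,L_2\to H,\qquad L_1,L_2\to X_1,\qquad H\to X_2,X_3,\qquad X_2\to X_3 .
$$
Its canonical form is the denser DAG obtained by swapping $L_3$ and $e_2$. In this model, $X_1\to X_3$ is a true edge of the observed DAG. It is shielded by $X_2$, and the observed distribution cannot determine whether it is present.
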